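\documentclass[11pt]{amsart}
\usepackage{a4wide,amsmath,amssymb,amsthm,enumerate}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{de}{Definition}[section]
\theoremstyle{plain}
\newtheorem{teo}[de]{Theorem}
\newtheorem{prop}[de]{Proposition}
\newtheorem{cor}[de]{Corollary}
\theoremstyle{remark}
\newtheorem{oss}[de]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\veps}{\varepsilon}

\title[Unbiased drift estimators and intersection exponents]{Unbiased drift estimators in Sobolev spaces for diffusions, and Brownian intersection exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A path of $dX_t=b(X_t)\,dt+dB_t$ in $\R^d$ is observed on $[0,T]$, and the field $b$ is unknown. We prove that the drift $\int_0^\cdot b(X_s)\,ds$ has an unbiased estimator with finite risk in $W^{\alpha,2}$ if and only if $\alpha<(1+\zeta_d)/2$, where $\zeta_d$ is the intersection exponent of two Brownian paths. The threshold is $1$ on the line, $13/16$ in the plane, and $1/2$ exactly when $d\ge4$. The Cramer-Rao bound is finite for every $\alpha<1$. The threshold comes instead from the regularity of the mean of a Brownian path conditioned on its occupation measure and its current.
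\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the regularity in time of unbiased estimators of the drift of a Brownian motion. In the framework of Privault and R\'eveillac \cite{PR08}, one observes $X=u+B$ on $[0,T]$, where the drift $u$ is an absolutely continuous adapted process. An estimator $\xi$ is unbiased if $\xi_t$ and $u_t$ have the same mean, for every time and every drift. Musta, Pratelli and Trevisan \cite{MPT15} measured the risk in the fractional Sobolev spaces $W^{\alpha,2}$. They deduced from a Cramer-Rao inequality that an unbiased estimator with finite risk exists if and only if $\alpha<1/2$, so that it cannot be smoother than the observation. They also suggested that similar phenomena might occur for stochastic differential equations.

Their argument perturbs the drift during a short interval of time. This is impossible for an autonomous equation, where $u_t=\int_0^tb(X_s)\,ds$ and only the field $b$ can be perturbed. We therefore ask: \emph{how smooth can an unbiased estimator of the drift be, if the equation is known to be autonomous?}

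The answer depends on the dimension $d$ of the state space. Let $\zeta_d$ be the exponent such that two Brownian paths avoid each other up to time $t$ with probability of order $t^{-\zeta_d}$. We show that an unbiased estimator with finite $W^{\alpha,2}$ risk exists if and only if $\alpha<\alpha_d:=(1+\zeta_d)/2$ (Theorem \ref{teo:main}). By the known results on $\zeta_d$,
\[
\alpha_1=1,\qquad \alpha_2=\frac{13}{16},\qquad \frac58<\alpha_3<\frac34,\qquad \alpha_d=\frac12\quad\text{for $d\ge4$}.
\]
Thus the non-existence result of \cite{MPT15} in $H^1_0$ persists in every dimension, whereas the threshold $1/2$ persists only from dimension four on. For $d\le2$ there is even an unbiased estimator whose paths are absolutely continuous, with finite expected length (Theorem \ref{teo:ac}).

The Cramer-Rao bound does not detect the obstruction for $\alpha<1$ (Remark \ref{oss:cr}), and we follow the method of Rao-Blackwell and Lehmann-Scheff\'e \cite{LS50} instead. The occupation measure of $X$ and its current, that is, the family of integrals $\int_0^Tb(X_s)\cdot dX_s$, form a sufficient statistic. We show that it is complete. The problem then becomes that of finding the regularity of the conditional mean $\xi^*$ of the path, given this statistic. Two effects compete. When the past and the future of a time $t$ intersect, they can exchange pieces without altering the statistic. This shifts the path near $t$ by a random amount of time, and averaging over the shifts smooths it. At a cut time no exchange is possible, and $\xi^*$ agrees with $X$. The main work is to prove that these two effects give matching bounds.

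Some of the ideas have known counterparts. For finite Markov chains, completeness of the transition counts was studied in \cite{DW78} (see also \cite{Pa17}), and exchanges of blocks that preserve these counts are used by Diaconis and Freedman \cite{DF80}. On the line, Brownian motion conditioned on its local times was described by Warren and Yor \cite{WY98} and by Aldous \cite{Al98}; for recent developments see \cite{AHS23,Dr26}. We do not know of earlier results on the regularity of the conditional mean. Klenke and M\"orters \cite{KM05} showed that the intersection exponent governs the probability of having few intersections, and Proposition \ref{prop:many} is a statement of that kind. The results on cut points and exponents that we use, from \cite{La96,LSW01,BW96,HLLS}, are stated where they are needed.

Section \ref{sec:drift} contains the setting and the statements, and Section \ref{sec:complete} the completeness theorem. Non-existence is proved in Section \ref{sec:cut}. Section \ref{sec:tools} provides two facts on pairs of Brownian paths, from which existence is deduced in Section \ref{sec:finite}.

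\section{Drift estimation for a diffusion}\label{sec:drift}

Fix $T>0$ and $d\ge1$, and let $X$ be a $d$-dimensional Brownian motion with $X_0=0$ on a filtered probability space $(\Omega,\F,(\F_t),\p)$. The parameter space is $\Theta:=C_b^\infty(\R^d;\R^d)$, the set of fields that are bounded together with each of their derivatives. For $b\in\Theta$ and $V\in C_b^\infty(\R^d)$, put
\[
M(b):=\int_0^Tb(X_s)\cdot dX_s,\qquad A(V):=\int_0^TV(X_s)\,ds,\qquad L^b:=\exp\Big[M(b)-\frac12A(|b|^2)\Big].
\]
Both $L^b$ and $1/L^b$ have moments of all orders. Let $u^b_t:=\int_0^tb(X_s)\,ds$. By Girsanov's theorem, $X-u^b$ is a Brownian motion on $[0,T]$ under $\p^b:=L^b\p$. The following is the definition of \cite{PR08,MPT15}, for this family of drifts.

\begin{de}
An estimator is a measurable process $\xi:\Omega\times[0,T]\to\R^d$. It is unbiased if, for all $b\in\Theta$ and $t\in[0,T]$, we have $\xi_t\in L^1(\p^b)$ and $\E^b[\xi_t]=\E^b[u^b_t]$.
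\end{de}

Estimators need not be adapted, and they may be randomized. For $\alpha\in(0,1)$, let
\[
\|f\|_{W_0^{\alpha,2}}^2:=\int_0^T\int_0^T\frac{|f_t-f_s|^2}{|t-s|^{2\alpha+1}}\,ds\,dt .
\]
For $\alpha=1$ the same symbol stands for $\|f\|^2_{H^1_0}=\int_0^T|\dot f_t|^2dt$, which is infinite if $f\notin H^1_0$. Up to constant factors, these quantities increase with $\alpha$. The $W^{\alpha,2}$ risk of $\xi$ at $b$ is $\E^b[\|\xi-u^b\|^2_{W_0^{\alpha,2}}]$. Since $\dot u^b$ is bounded, the risk is finite if and only if $\E^b[\|\xi\|^2_{W_0^{\alpha,2}}]$ is.

Let $\G$ be the $\sigma$-field generated by all the variables $M(b)$ and $A(V)$. The endpoint $X_T$, the occupation measure $\mu:=\int_0^T\delta_{X_s}ds$ and the densities $L^b$ are $\G$-measurable, up to null sets. Hence conditional expectations given $\G$ are the same under every $\p^b$. Define
\[
\xi^*_t:=\E[\,X_t\mid\G\,],\qquad t\in[0,T],
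\]
by means of a regular conditional law of the path. Then $\xi^*$ is continuous, and it is unbiased because $X$ is.

Let $W,W'$ be independent Brownian motions started at distance one. The intersection exponent $\zeta=\zeta_d$ is characterized by
\[
c\,t^{-\zeta}\le\p\big(W[0,t]\cap W'[0,t]=\emptyset\big)\le C\,t^{-\zeta},\qquad t\ge1.
\]
Here and below $c,C$ are positive constants which may change from line to line. The reflection principle gives $\zeta_1=1$. For $d\ge4$ the paths do not meet, and $\zeta_d=0$. For $d=2,3$ the two-sided estimate is due to Lawler \cite{La96}. Lawler, Schramm and Werner \cite{LSW01} proved that $\zeta_2=5/8$, and it is known that $1/4<\zeta_3<1/2$ \cite{BL90,La98}. By scaling, for distinct starting points $x,x'$ and all $t>0$,
\begin{equation}\label{eq:zeta}
\p\big(W[0,t]\cap W'[0,t]=\emptyset\big)\le C\,\big(|x-x'|^2/t\big)^{\zeta}.
\end{equation}

\begin{teo}[Critical regularity]\label{teo:main}
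Let $\alpha\in(0,1]$ and $\alpha_d:=(1+\zeta_d)/2$.
\begin{enumerate}[(i)]
\item If $\alpha<\alpha_d$, then $\xi^*$ has finite $W^{\alpha,2}$ risk at every $b\in\Theta$.
\item If $\alpha\ge\alpha_d$, then every unbiased estimator has infinite $W^{\alpha,2}$ risk at every $b\in\Theta$.
\end{enumerate}
\end{teo}

\begin{teo}[Absolutely continuous estimators]\label{teo:ac}\leavevmode
\begin{enumerate}[(i)]
\item Let $d=1$ and $1\le p<2$, or $d=2$ and $1\le p<5/4$. Then $\xi^*$ is a.s.\ absolutely continuous, and $\E^b[\int_0^T|\dot\xi^*_t|^pdt]<\infty$ for every $b\in\Theta$.
\item If $d\ge3$, every unbiased estimator $\xi$ with absolutely continuous paths satisfies $\E^b[\int_0^T|\dot\xi_t|^pdt]=\infty$ for all $p>1$ and $b\in\Theta$.
\end{enumerate}
\end{teo}

\begin{oss}[The Cramer-Rao bound]\label{oss:cr}
Let $p_w$ be the heat kernel and $G:=\int_0^Tp_w\,dw$. Differentiating the unbiasedness condition at $b=0$ in the direction $v$ gives $\E[(\xi_t-\xi_s)M(v)]=\E[\int_s^tv(X_w)\,dw]$. As $\E[M(v)^2]=\int|v|^2G\,dx$, the best resulting lower bound for the variance of a coordinate of $\xi_t-\xi_s$ is
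\[
I(s,t):=\int_{\R^d}\frac{(\int_s^tp_w\,dw)^2}{G}\,dx\le(t-s)\int_s^t\int_{\R^d}\frac{p_w^2}{G}\,dx\,dw .
\]
Put $\eta=\frac12(1+|x|^2/w)^{-1}$. Restricting the integral which defines $G(x)$ to $[(1-\eta)w,w]$ gives $G(x)\ge e^{-1/2}\eta w\,p_w(x)$. Therefore $I(s,t)\le C(t-s)\log(t/s)$, and the integral of $I(s,t)(t-s)^{-2\alpha-1}$ over $0<s<t<T$ is finite for all $\alpha<1$, in every dimension.
\end{oss}

\section{Completeness}\label{sec:complete}

In the likelihood $L^b$, the coefficient of the occupation measure is determined by that of the current. The exponential family is thus curved, and completeness requires a proof.

\begin{teo}[Completeness]\label{teo:complete}
Let $Z\in L^p(\p)$ for some $p>1$. If $\E[ZL^b]=0$ for all $b\in\Theta$, then $\E[Z\mid\G]=0$.
\end{teo}

\begin{proof}
Let $\mathcal Y$ be the vector space of the variables $M(b)+A(V)$. They have all exponential moments, which justifies the differentiations and limits below. We prove by induction on $n\ge0$ that
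\begin{equation}\label{eq:induction}
\E[\,Zf(X_T)\,Y_1\cdots Y_n\,]=0
\end{equation}
for all $Y_1,\dots,Y_n\in\mathcal Y$ and all Borel functions $f$ of at most exponential growth. Assume that this holds with fewer than $n$ factors; for $n=0$ nothing is assumed.

Let $Y=M(b)+A(V)$, with $b$ and $V$ compactly supported. For $\lambda\in\R^d\setminus\{0\}$, put
\[
\psi(x):=\int_0^\infty\E\big[(V+\lambda\cdot b)(x+W_s+\lambda s)\big]\,ds,
\]
where $W$ is a Brownian motion started at $0$. The expected time that $x+W_s+\lambda s$ spends in a given ball is bounded in $x$. So $\psi\in C_b^\infty$, and $\frac12\Delta\psi+\lambda\cdot\nabla\psi=-V-\lambda\cdot b$. For $v:=b+\nabla\psi$, It\^o's formula gives $M(v)-A(\lambda\cdot v)=Y+\psi(X_T)-\psi(0)$. Consequently, for $\theta\in\R$,
\[
L^{\lambda+\theta v}=e^{\lambda\cdot X_T-|\lambda|^2T/2}\exp\Big[\theta\big(Y+\psi(X_T)-\psi(0)\big)-\frac{\theta^2}2A(|v|^2)\Big].
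\]
The $n$-th derivative of the last factor at $\theta=0$ is $Y^n$ plus a sum of terms, each of which is a bounded function of $X_T$ times fewer than $n$ elements of $\mathcal Y$. Differentiating $\E[ZL^{\lambda+\theta v}]=0$ and using the induction hypothesis, we get
\[
\E[\,ZY^ne^{\lambda\cdot X_T}\,]=0\qquad\text{for all $\lambda\ne0$}.
\]
By uniqueness of Laplace transforms, $\E[ZY^n\mid X_T]=0$. Polarization, followed by a cutoff to remove the assumption on the supports, gives \eqref{eq:induction}. Summing the exponential series, $\E[Ze^{iY}]=0$ for every $Y\in\mathcal Y$, and the conclusion follows.
\end{proof}

\begin{cor}\label{cor:ls}
Let $\xi$ be unbiased and $b\in\Theta$. If $\xi_t-\xi_s\in L^p(\p^b)$ for some $p>1$, then $\E^b[\xi_t-\xi_s\mid\G]=\xi_t^*-\xi^*_s$. Moreover,
\[
\E^b\big[\|\xi^*\|^2_{W_0^{\alpha,2}}\big]\le\E^b\big[\|\xi\|^2_{W_0^{\alpha,2}}\big]\qquad\text{for every $\alpha\in(0,1]$.}
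\]
\end{cor}

\begin{proof}
Apply Theorem \ref{teo:complete} to the coordinates of $\xi_t-\xi_s-(X_t-X_s)$, which belong to $L^{q}(\p)$ for $1<q<p$. By Jensen's inequality, $\E^b[|\xi^*_t-\xi^*_s|^2]\le\E^b[|\xi_t-\xi_s|^2]$ for all $s,t$. For $\alpha<1$ we integrate this inequality. For $\alpha=1$ we apply Fatou's lemma to $h^{-2}\int_0^{T-h}|\xi^*_{t+h}-\xi^*_t|^2dt$ as $h\downarrow0$.
\end{proof}

In the same way, $\xi^*_t$ has uniformly minimum variance among unbiased estimators.

\section{Cut times and infinite risk}\label{sec:cut}

A time $\tau\in(0,T)$ is a cut time, and $X_\tau$ a cut point, if $X[0,\tau)\cap X(\tau,T]=\emptyset$. Recall that a Brownian path has no triple points for $d\ge3$ and no double points for $d\ge4$ \cite[Chapter 9]{MP10}. For $d=2$ we use the theorem of Burdzy and Werner \cite[Theorem 1]{BW96}: almost surely, no point on the boundary of a connected component of $\R^2\setminus X[0,T]$ is a triple point.

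\begin{prop}\label{prop:pin}
Let $d\ge2$. Almost surely, $\xi^*_\tau=X_\tau$ for every cut time $\tau$. In particular, $\xi^*=X$ if $d\ge4$.
\end{prop}

\begin{proof}
Let $X'$ be a conditionally independent copy of $X$ given $\G$. It suffices to show that, almost surely, $X'_\tau=X_\tau$ for every cut time $\tau$ of $X$. The process $X'$ is a Brownian motion with the same endpoint and occupation measure as $X$. It therefore has the same range $\Gamma=\operatorname{supp}\mu$. Put $z=X_\tau$, $\Gamma^-=X[0,\tau]$ and $\Gamma^+=X[\tau,T]$, so that $\Gamma^-\cap\Gamma^+=\{z\}$. Since points are polar, $z\notin\{0,X_T\}$.

We claim that $X'$ visits $z$ at most twice. Only $d=2$ needs an argument, and it is enough to show that $z$ lies on the boundary of a component $U$ of $\R^2\setminus\Gamma$. Suppose it does not. As $\Gamma$ is a continuum, each $\partial U$ is connected, so it is contained in exactly one of $\Gamma^-$, $\Gamma^+$. Adjoin $U$ to the corresponding set $\Gamma^\pm\setminus\{z\}$. This partitions $\R^2\setminus\{z\}$ into two non-empty sets. Both are relatively closed, because a segment from a point of $U$ to a point of $\Gamma$ meets $\partial U$. This contradicts the connectedness of $\R^2\setminus\{z\}$, and proves the claim.

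The set $\{s:X'_s\neq z\}$ thus consists of at most three intervals, each of which is mapped into $\Gamma^-$ or into $\Gamma^+$. The first is mapped into $\Gamma^-$ and the last into $\Gamma^+$. Hence there is $\tau'$ with $X'_{\tau'}=z$, $X'[0,\tau']\subset\Gamma^-$ and $X'[\tau',T]\subset\Gamma^+$. Then $\tau'=\mu(\Gamma^-)=\tau$.
\end{proof}

For $d=2,3$, Holden, Lawler, Li and Sun \cite[Theorem 1.3]{HLLS} proved that the set of cut points has a non-trivial Minkowski content of dimension $2-2\zeta$. Their statement is for Brownian paths between two fixed points, and it transfers to $X[0,T]$ by scaling and rotation. Let $P(r)$ be the largest number of cut points at mutual distances at least $r$. The $r$-neighbourhood of the set of cut points has volume at most $CP(r)r^d$. So their theorem implies that
\begin{equation}\label{eq:content}
\liminf_{r\downarrow0}\,r^{2-2\zeta}P(r)>0\qquad\text{with positive probability.}
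\end{equation}

\begin{prop}\label{prop:23}
If $d=2,3$, then $\|\xi^*\|_{W_0^{\alpha_d,2}}=\infty$ with positive probability.
\end{prop}

\begin{proof}
For $h=2^{-n}T$, divide $[0,T]$ into intervals of length $h$, and let $N(h)$ be the number of those which contain a cut time. If $[t,t+h]$ contains one, then $X[0,t)$ and $X(t+h,T]$ are disjoint. Conditioning on $X_{t+h}-X_t$ and using \eqref{eq:zeta}, we see that this has probability at most $C(h/m)^\zeta$, where $m=t\wedge(T-t-h)$. As $\zeta<1$, it follows that $\E[N(h)]\le Ch^{\zeta-1}$. By Fatou's lemma,
\begin{equation}\label{eq:count}
\liminf_{h}\,h^{1-\zeta}N(h)<\infty\qquad\text{a.s.}
\end{equation}

Consider a path for which \eqref{eq:content}, \eqref{eq:count} and Proposition \ref{prop:pin} hold, and suppose that $\|\xi^*\|_{W_0^{\alpha_d,2}}<\infty$. Since $2\alpha_d-1=\zeta>0$, the Garsia-Rodemich-Rumsey inequality \cite{GRR70} gives
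\[
|\xi^*_t-\xi^*_s|^2\le C(t-s)^{\zeta}\int_s^t\int_s^t\frac{|\xi^*_v-\xi^*_w|^2}{|v-w|^{2\alpha_d+1}}\,dv\,dw,\qquad s<t.
\]
Let $e(h)$ be the integral of the same integrand over $\{|v-w|\le h\}$, so that $e(h)\to0$. Order by time $P(r)$ cut points at mutual distances at least $r$. At least $P(r)-N(h)$ consecutive pairs have both times in the same interval of the subdivision. Summing the inequality over these pairs, we obtain $(P(r)-N(h))\,r^2\le Ch^\zeta e(h)$. For $r=\kappa\sqrt h$ this reads
\[
\kappa^{2\zeta-2}\,r^{2-2\zeta}P(r)\le h^{1-\zeta}N(h)+C\kappa^{-2}e(h).
\]
Take lower limits as $h\to0$, and then let $\kappa\to0$. This contradicts \eqref{eq:content} and \eqref{eq:count}.
\end{proof}

On the line there are no cut times. Levels with a small local time take their place.

\begin{prop}\label{prop:1}
If $d=1$, then $\E^b[\|\xi^*\|^2_{H^1_0}]=\infty$ for every $b\in\Theta$.
\end{prop}

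\begin{proof}
Suppose that the expectation is finite. By It\^o's formula, $\log L^b=\int_0^{X_T}b\,dx-\frac12A(b'+b^2)$, which is bounded below on $\{|X_T|\le R\}$. Hence, for every $R$,
\begin{equation}\label{eq:local-energy}
\E\Big[1_{\{|X_T|\le R\}}\int_0^T|\dot\xi^*_t|^2dt\Big]<\infty .
\end{equation}
The constants $R$ and $K\ge2$ will be chosen below. Let $r$ be small, $h=Kr^2$, and let $a$ range over $r\mathbb Z\cap(0,1]$. Denote by $\sigma_a$ the hitting time of $a$, by $\ell_a$ the continuous density of $\mu$ at $a$, and put $\theta_a:=\mu((-\infty,a])$. The event
\[
E_a:=\{a<X_T\le R,\ \ell_a\le r,\ \theta_a\le T/2\}
\]
is $\G$-measurable, and it implies $\sigma_a\le T/2$.

Condition on $\F_{\sigma_a}$, with $\sigma_a\le T/2$. Then $W_s=X_{\sigma_a+s}-a$ is a Brownian motion on $[0,m]$, where $m=T-\sigma_a\ge T/2$. Its local time at zero is $\ell_a$, which has the law of $|W_m|$. Thus
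\begin{equation}\label{eq:Ea}
\p(E_a\mid\F_{\sigma_a})\le Cr.
\end{equation}
We use the decomposition of $W$ at its last zero $g$; see \cite[Chapter XII]{RY99}. The variable $g$ has density $\pi^{-1}(g(m-g))^{-1/2}$. Given $g$, the path is a Brownian bridge followed by an independent meander with a fair sign, and $\p(\ell_a\le r\mid g)=1-e^{-r^2/2g}$. Let $H$ be the $3/8$-H\"older constant of the bridge rescaled to unit length. It is independent of $g$ and has all moments. On $E_a$ we have $\theta:=\theta_a-\sigma_a\in[0,g]$. Since $W_s=W_{s\wedge g}+W_{s\vee g}$,
\begin{equation}\label{eq:split}
X_{\theta_a+h}-X_{\theta_a}\ge W_{(\theta+h)\vee g}-Hg^{1/8}h^{3/8}\qquad\text{on $E_a$}.
\end{equation}
By H\"older's inequality given $g$, the mean of $1_{E_a}Hg^{1/8}h^{3/8}$ is at most
\[
Ch^{3/8}\int_0^mg^{1/8}\Big(1\wedge\frac{r^2}g\Big)^{7/8}\frac{dg}{\sqrt{g(m-g)}}\le Ch^{3/8}r^{5/4}=CK^{3/8}r^2 .
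\]

The first term on the right of \eqref{eq:split} is non-negative on $E_a$. Suppose that $\sigma_a\le T/4$, $g\le r^2$, $\ell_a\le r$, and that the meander is positive, ends below $R-1$ and stays above $\sqrt h$ during $[h/2,h]$ in its own clock. Then $E_a$ occurs and that term is at least $\sqrt h$. By Imhof's relation, a meander of length $m'$ has density $\sqrt{\pi m'/2}/\varrho_{m'}$ with respect to the law of a three-dimensional Bessel process $\varrho$. By scaling, $\p(\min_{[h/2,h]}\varrho>\sqrt h)$ is a positive absolute constant. So, if $R$ is large enough and $\sigma_a\le T/4$, the conditions just listed have conditional probability at least $cr$, with $c$ independent of $K$. Altogether, for small $r$,
\[
\E\big[1_{E_a}(X_{\theta_a+h}-X_{\theta_a})\big]\ge\big(c\,\p(\sigma_1\le T/4)\,K^{1/2}-CK^{3/8}\big)r^2 .
\]
Fix $K$ such that the bracket is positive. As $E_a$ and $\theta_a$ are $\G$-measurable, $X$ can be replaced by $\xi^*$ on the left. With $Y_t:=\sum_a1_{E_a}1_{[\theta_a,\theta_a+h]}(t)$, summation over $a$ gives
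\begin{equation}\label{eq:pairing}
\E\Big[\int_0^TY_t\,\dot\xi^*_t\,dt\Big]\ge cr .
\end{equation}

It remains to bound $Y$. If $0<kr<a$, then on $E_a$ the difference $\theta_a-\theta_{a-kr}$ is at least the time that $X$ takes to leave $(a-kr,a)$ after it first hits the midpoint. This time is $\F_{\sigma_a}$-measurable, and the probability that it is at most $h$ is bounded by $Ce^{-k^2/8K}$. By \eqref{eq:Ea},
\[
\E\Big[\int_0^TY_t^2dt\Big]\le2h\sum_a\sum_{0\le k<a/r}\p\big(E_a,\ \theta_a-\theta_{a-kr}\le h\big)\le Cr^2 .
\]
As $Y$ is integer valued, the set $\{Y\ne0\}$ has $\p\otimes dt$-measure at most $Cr^2$, and $|X_T|\le R$ on it. By the Cauchy-Schwarz inequality and \eqref{eq:local-energy}, the left side of \eqref{eq:pairing} is $o(r)$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorems \ref{teo:main}(ii) and \ref{teo:ac}(ii)]
By Corollary \ref{cor:ls}, the first statement needs to be checked only for $\xi^*$ and $\alpha=\alpha_d$. For $d\le3$ it follows from Propositions \ref{prop:23} and \ref{prop:1}, as $\p^b$ is equivalent to $\p$. For $d\ge4$ and $\alpha<1$, the risk of $\xi^*=X$ is $d\int_0^T\int_0^T|t-s|^{-2\alpha}ds\,dt$. This is finite exactly when $\alpha<1/2$, which also proves Theorem \ref{teo:main}(i) for $d\ge4$.

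If the second statement failed, Corollary \ref{cor:ls} would show that $\xi^*$ has finite expected length under some $\p^b$. This is false for $d\ge4$. For $d=3$ the length of $\xi^*$ is at least $(P(r)-1)\,r$. Since $\zeta_3<1/2$, this tends to infinity on the event in \eqref{eq:content}.
\end{proof}

\section{Pairs of Brownian paths}\label{sec:tools}

From now on $d\le3$. We write $B(x,R)$ for the open ball of centre $x$ and radius $R$, and $B_R=B(0,R)$.

For a path $\gamma$ of duration $\tau$, let $S(\gamma)$ be the countable family of the integrals $\int_0^\tau b(\gamma_s)\cdot d\gamma_s$ and $\int_0^\tau V(\gamma_s)\,ds$, where $b$ and $V$ are polynomial with rational coefficients. One of these integrals is $\tau$. We use a Borel version of $S$ that agrees a.s.\ with the It\^o integrals under every semimartingale law \cite{Ka95}.

Let $\nu$ be the law of a Brownian motion started uniformly on $\partial B_2$ and stopped when it leaves $B_3$. Let $\gamma,\gamma'$ be independent with law $\nu$ and durations $\tau,\tau'$, and put
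\[
\Sigma(\gamma,\gamma'):=\big(\gamma_0,\ \gamma_\tau,\ \gamma_0',\ \gamma'_{\tau'},\ S(\gamma)+S(\gamma')\big),\qquad\chi(\lambda,\Sigma):=\E[\,e^{i\lambda\tau}\mid\Sigma\,],
\]
where a regular conditional law is used. The first fact says that $\Sigma$ does not determine how the total time is shared between the two paths, not even modulo a period.

\begin{prop}[Exchange of bridges]\label{prop:exchange}
We have $\sup_{1/2\le|\lambda|\le2}\E[\,|\chi(\lambda,\Sigma)|^2\,]<1$.
\end{prop}

\begin{proof}
By continuity it suffices to consider one $\lambda\ne0$. If the expectation equals one, then
\begin{equation}\label{eq:determined}
e^{i\lambda\tau}=\chi(\lambda,\Sigma)
\end{equation}
almost surely. By Fubini's theorem there are $x,x'\in\partial B_2$ such that \eqref{eq:determined} holds $P$-a.s. Here $P$ is the law of two independent Brownian motions $W,W'$ started at $x,x'$, and $\gamma,\gamma'$ are obtained by stopping them.

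For $\theta=(s,s',v,v')\in\Xi:=[1,2]^2\times[3,4]^2$, write $t=s+v$, $t'=s'+v'$ and
\[
Z_\theta:=(W_s-W'_{s'},\,W_t-W'_{t'})\in\R^{2d}.
\]
Let $Q_\theta$ be the conditional law $P(\,\cdot\mid Z_\theta=0)$, multiplied by the density of $Z_\theta$ at $0$. Explicitly, two points $y_1,y_2$ are chosen with weight
\[
p_s(y_1-x)\,p_{s'}(y_1-x')\,p_v(y_2-y_1)\,p_{v'}(y_2-y_1)\,dy_1\,dy_2 .
\]
Each path then consists of a bridge to $y_1$, a bridge from $y_1$ to $y_2$, and a Brownian motion started at $y_2$. The six parts are independent.

We claim that $Q:=\int_\Xi Q_\theta\,d\theta$ is absolutely continuous with respect to $P$. Let $g_\veps$ be an approximate identity on $\R^{2d}$ and $D_\veps:=\int_\Xi g_\veps(Z_\theta)\,d\theta$. The measures $D_\veps P$ converge weakly to $Q$, by continuity of Gaussian conditional laws and dominated convergence. For $\theta,\bar\theta\in\Xi$, the density of $(Z_\theta,Z_{\bar\theta})$ is bounded by
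\begin{equation}\label{eq:density}
C\,\big(|s-\bar s|+|s'-\bar s'|\big)^{-d/2}\big(|t-\bar t|+|t'-\bar t'|\big)^{-d/2}.
\end{equation}
Indeed, the two components of $Z_\theta-Z_{\bar\theta}$ are independent, and their coordinates have the variances in brackets. Given these, the successive conditional variances of the coordinates of $Z_\theta$ are at least one, owing to the increments on $[0,1]$ and $[2,4]$. Since $d<4$, the function \eqref{eq:density} is integrable on $\Xi^2$. So $D_\veps$ is bounded in $L^2(P)$, which proves the claim.

Put $\theta^*=(s,s',v',v)$. By the claim, for a.e.\ $\theta$ the identity \eqref{eq:determined} holds almost everywhere for both $Q_\theta$ and $Q_{\theta^*}$. Exchanging the two bridges from $y_1$ to $y_2$ maps $Q_\theta$ to $Q_{\theta^*}$. The event that all four bridges stay in $B_3$ has positive measure. On this event the exchange preserves $\Sigma$, because $S$ is additive under concatenation, and it adds $v'-v$ to $\tau$. Therefore $e^{i\lambda(v'-v)}=1$ for a.e.\ $\theta$, which is absurd.
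\end{proof}

The second fact says that having few intersections is hardly more likely than having none.

\begin{prop}[Many intersections]\label{prop:many}
Let $W,W'$ be independent Brownian motions started at $0$, and let $\veps\in(0,1/10)$ and $K>0$. There is a constant $C$ such that the following holds for all $h\in(0,1)$ and $\Delta\in(0,T]$. Outside an event of probability at most $Ch^{-6\veps}(h/\Delta)^\zeta$, the set
\[
W[h^{1-\veps},\Delta]\cap W'[h^{1-\veps},\Delta]
\]
contains at least $K\log(1/h)$ points at mutual distances greater than $20\sqrt h$.
\end{prop}

\begin{proof}
We may assume that $h$ is small and that $\Delta\ge h^{1-5\veps}$, since otherwise the bound is trivial. For $\Lambda>4$ and $R>0$, let $I(R)$ be the intersection of the traces of $W$ and $W'$, each taken between its exit times from $B_{2R}$ and from $B_{\Lambda R}$. A path started on $\partial B_2$ leaves $B_\Lambda$ before time $\Lambda^{2-\veps}$ with probability at most $Ce^{-c\Lambda^\veps}$. So \eqref{eq:zeta} gives
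\[
\p(I(1)=\emptyset)\le\pi_0:=C_0\Lambda^{-2\zeta+\veps},
\]
with $C_0$ independent of $\Lambda$.

Almost surely, $I(1)$ is either empty or has an accumulation point other than $0$. For $d=1$ it is the intersection of two intervals, which is a.s.\ not a single point. For $d=2,3$, condition on the first trace. Its irregular points form a polar set \cite[Chapter 8]{MP10}, and single points are polar too. Thus, if the second path hits the trace, it first does so at a regular point of $B_\Lambda\setminus\{0\}$. By the strong Markov property it hits the trace again arbitrarily soon, at other points.

We can therefore choose $\eta>0$, depending on $\Lambda$, such that $I(1)\setminus B_\eta$ is finite with probability at most $2\pi_0$. Given an integer $n_0$ and $\kappa\in(0,1)$, call the scale $R$ successful if $I(R)\setminus B_{\eta R}$ contains $n_0$ points at mutual distances greater than $\kappa R$. For every $n_0$ there is $\kappa$ such that a scale fails with probability at most $3\pi_0$. Given both paths up to their exit times from $B_R$, their exit points from $B_{2R}$ have bounded densities with respect to the uniform law. The conditional probability of failure is thus at most $\pi_1:=C_1\Lambda^{-2\zeta+\veps}$, where $C_1\ge1$ depends only on $d$ and $\veps$. We fix $\Lambda$ with $2C_1\le\Lambda^\veps$.

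Let $R_m:=\Lambda^mh^{1/2-\veps}$, and let $m_*$ be the largest $m$ with $R_m\le h^\veps\sqrt\Delta$. Then $m_*\ge c\log(1/h)$. The probability that fewer than $\veps m_*$ of the scales $R_0,\dots,R_{m_*-1}$ are successful is at most
\[
2^{m_*}\pi_1^{(1-\veps)m_*}\le\Lambda^{-(2\zeta-4\veps)m_*}\le Ch^{-6\veps}(h/\Delta)^\zeta .
\]
Except with probability $Ce^{-ch^{-\veps}}$, both paths leave $B_{R_0}$ after time $h^{1-\veps}$ and leave $B_{R_{m_*}}$ before time $\Delta$.

The points provided by the scale $R_m$ have moduli in $[\eta R_m,\Lambda R_m]$. Fix an integer $q$ with $\eta\Lambda^q\ge2\Lambda$. Among $\veps m_*$ successful scales, at least $\veps m_*/q$ have indices which are congruent modulo $q$. They provide at least $n_0\veps m_*/q$ points at mutual distances greater than $\kappa R_0$. It remains to take $n_0$ large, and to note that $\kappa R_0>20\sqrt h$ for small $h$.
\end{proof}

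\section{Estimators with finite risk}\label{sec:finite}

Fix a real, even Schwartz function $\phi$ whose Fourier transform $\hat\phi$ is non-negative, is supported in $\{1/2\le|\lambda|\le2\}$, and satisfies $\sum_{n\ge1}\hat\phi(2^{-n}\lambda)=1$ for $|\lambda|\ge2$. For a continuous function $f$ on $[0,T]$, put
\[
\Phi_{h,t}(f):=\int_0^T\phi\Big(\frac{s-t}h\Big)\,df_s,\qquad h\in(0,1),\ t\in\R,
\]
the integral being defined by integration by parts. Then $\Phi_{h,t}(\xi^*)=\E[\Phi_{h,t}(X)\mid\G]$. As $\Phi_{h,t}(X)$ is Gaussian, for every $q\ge1$ we have
\begin{equation}\label{eq:trivial}
\|\Phi_{h,t}(\xi^*)\|_q\le C\sqrt h\,\big(1+\operatorname{dist}(t,[0,T])/h\big)^{-2},
\end{equation}
where $\|\cdot\|_q$ is the norm of $L^q(\p)$. Conditioning gains, in fact, almost a factor $h^\zeta$ in the moments.

\begin{prop}\label{prop:key}
For $p\in[1,2]$, $\veps>0$ and $b\in\Theta$, there is a constant $C$ such that
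\[
\int_\R\E^b\big[|\Phi_{h,t}(\xi^*)|^p\big]\,dt\le C\,h^{p/2+\zeta-\veps}\qquad\text{for all $h\in(0,1)$.}
\]
\end{prop}

\begin{proof}
Let $\veps<1/10$ and let $h$ be small. Until the last step we work under $\p$, with $t\in(0,T)$ fixed. We put $r=\sqrt h$, $\delta=h^{1-\veps}$ and $\Delta=t\wedge(T-t)$. We write $O(h^\infty)$ for a quantity which is $O(h^q)$ for every $q$, uniformly in $t$.

\emph{Step 1: cutting the path.} On an enlarged space, extend $X$ to $[0,\infty)$, and let $\Pi$ be an independent Poisson process on $\R^d$ with intensity $r^{-d}$. Call $z\in\Pi$ a centre if no other point of $\Pi$ lies within distance $9r$ of it. The balls $B(z,4r)$ around the centres have disjoint closures. Call a point of $\R^d$ covered if it is within distance $r$ of a centre. A given point is covered with a positive probability that depends only on $d$. These events are independent for points at mutual distances greater than $20r$.

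Given $\Pi$, define stopping times as follows, starting from $\sigma_0'=0$. Let $\sigma_j$ be the first time from $\sigma'_{j-1}$ on at which $X$ is at a covered point, and let $z_j$ be the corresponding centre. Let $\rho_j<\rho'_j<\sigma'_j$ be the subsequent exit times from $B(z_j,2r)$, $B(z_j,3r)$ and $B(z_j,4r)$. The $j$-th \emph{core} is the rescaled path
\[
\gamma_j(s):=\big(X_{\rho_j+hs}-z_j\big)/r,\qquad0\le s\le\tau_j:=(\rho'_j-\rho_j)/h .
\]
Let $\cE$ be the $\sigma$-field generated by $\Pi$ and by the parts of $X$ on $[0,\rho_1]$, $[\rho_1',\rho_2]$, and so on, each with its clock reset to zero. Let $\cK\subset\cE$ be generated by $\Pi$ and the sequence $(z_j,X_{\sigma_j},X_{\sigma'_j})_{j\ge1}$. The strong Markov property gives three facts.
\begin{enumerate}[(a)]
\item Given $\cE$, the cores are independent, and each has the law $\nu$ conditioned on its endpoints.
\item Given $\cK$, the cores are independent, and each has a density with respect to $\nu$ which is at least a constant $c_0>0$. Indeed, the density is $P_2(x,\gamma_0)P_4(\gamma_\tau,y)/P_4(x,y)$. Here $P_R$ is the Poisson kernel of $B_R$ relative to the uniform law, and $x,y$ are the rescaled positions at $\sigma_j,\sigma'_j$, so that $|x|\le1$ and $|y|=4$.
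\item The number of $\rho_j$ in a fixed interval of length $l$ has $L^q$ norm at most $C_q(1+l/h)$, for every $q$. Indeed, by rotation invariance, the durations $\tau_j$ of the cores that start after a fixed time are positive and i.i.d., with a law that does not depend on $h$.
\end{enumerate}
Put $\rho_0=0$ and $J:=\max\{j:\rho_j\le T\}$. We call $[\rho_j,\rho_{j+1}\wedge T]$ the $j$-th \emph{piece}. Then
\[
\Phi_{h,t}(X)=\sum_{j=0}^JF_j,\qquad F_j:=\int_{\rho_j}^{\rho_{j+1}\wedge T}\phi\Big(\frac{s-t}h\Big)\,dX_s .
\]
For $j\le k$, let $N(j,k)$ be the number of centres that occur both among $z_1,\dots,z_{j-1}$ and among $z_{j+1},\dots,z_{k-1}$. Let $n=K_0\log(1/h)$, where $K_0$ is chosen in the next step. The $j$-th piece is \emph{good} if $N(j,J)\ge n$, and \emph{bad} otherwise.

\emph{Step 2: good pieces average out.} Fix $j<k$. For each centre counted by $N(j,k)$, pair its first index $l<j$ with its first index $l'\in(j,k)$. These pairs are disjoint and $\cK$-measurable. Let $\cH$ be generated by $\cE$, by the unpaired cores, and by the variables $\Sigma_{l,l'}:=\Sigma(\gamma_l,\gamma_{l'})$ for all the pairs.

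The total duration of each pair is $\cH$-measurable. Hence so are $\rho_k$, the path after $\rho_k$, and the event $\{J=k\}$. The joint contribution of a pair of cores to $M(v)$ or to $A(V)$ is also $\cH$-measurable, as one sees by approximating $v$ and $V$ uniformly by polynomials on their common ball. Consequently, up to null sets,
\begin{equation}\label{eq:GH}
\text{$Y1_{\{J=k\}}$ is $\cH$-measurable whenever $Y$ is $\G$-measurable.}
\end{equation}

On $\{J=k\}$, Fourier inversion gives
\[
F_j=\frac1{2\pi}\int\hat\phi(\lambda)\,e^{i\lambda(\rho_j-t)/h}\,U_j(\lambda)\,d\lambda,\qquad U_j(\lambda):=\int_{\rho_j}^{\rho_{j+1}}e^{i\lambda(s-\rho_j)/h}\,dX_s .
\]
The $j$-th core is unpaired, so $U_j(\lambda)$ is $\cH$-measurable. By the Burkholder-Davis-Gundy inequality, $\|1_{\{J=k\}}U_j(\lambda)\|_8\le C$. The variable $\rho_j/h$ is the sum of an $\cH$-measurable variable and of the durations $\tau_l$ of the first members of the pairs. By (a), these durations are independent given $\cH$, and
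\[
\big|\E[e^{i\lambda\rho_j/h}\mid\cH]\big|=\Psi(\lambda):=\prod_{(l,l')}|\chi(\lambda,\Sigma_{l,l'})| .
\]
By (b), the factors are independent given $\cK$, and
\[
\E\big[1-|\chi(\lambda,\Sigma_{l,l'})|^2\mid\cK\big]\ge c_0^2\,\E\big[1-|\chi(\lambda,\Sigma)|^2\big].
\]
Proposition \ref{prop:exchange} therefore gives a constant $c_1>0$ such that $\E[\Psi(\lambda)^4\mid\cK]\le e^{-4c_1N(j,k)}$ on the support of $\hat\phi$. Write $F_{j,k}:=F_j1_{\{J=k,\,N(j,k)\ge n\}}$. By \eqref{eq:GH}, and by H\"older's inequality with exponents $8,8,4$,
\[
\big\|\E[F_{j,k}\mid\G]\big\|_2\le\big\|\E[F_{j,k}\mid\cH]\big\|_2\le C\,\p(J=k)^{1/8}e^{-c_1n}.
\]
By (c) with $q=24$, we have $\p(J=k)^{1/8}\le1\wedge C(hk)^{-3}$. We sum over all $j<k$ and take $K_0=4/c_1$, to obtain
\begin{equation}\label{eq:good}
\Big\|\E\Big[\sum_{j\text{ good}}F_j\Bigm|\G\Big]\Big\|_2\le Ch^{-2}e^{-c_1n}=Ch^2 .
\end{equation}

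\emph{Step 3: bad pieces are rare.} Let $E$ be the event that a bad piece meets $[t-\delta,t+\delta]$. We claim that
\begin{equation}\label{eq:rare}
\p(E)\le Ch^{-6\veps}(h/\Delta)^\zeta .
\end{equation}
Apply Proposition \ref{prop:many} to $W_s=X_{t-s}-X_t$ and $W'_s=X_{t+s}-X_t$, $s\le\Delta$. Outside an event whose probability satisfies this bound, $X[0,t-\delta]\cap X[t+\delta,T]$ contains $K\log(1/h)$ points at mutual distances greater than $20r$. Given $X$, the number of these points that are covered is binomial. If $K$ is large enough, it is at least $n+4$, except with probability $Ch^2$. Distinct covered points among them have distinct centres.

Let $z$ be one of these centres. There are indices $l,l'$ with $z_l=z_{l'}=z$ such that $[\sigma_l,\sigma_l')$ meets $[0,t-\delta]$ and $[\sigma_{l'},\sigma'_{l'})$ meets $[t+\delta,T]$. If the $j$-th piece meets $[t-\delta,t+\delta]$, then $l\le j+1$ and $j\le l'\le J+1$. So $z$ is counted by $N(j,J)$, unless it is one of $z_j,z_{j+1},z_J,z_{J+1}$. The piece is thus good, which proves \eqref{eq:rare}.

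Split the integrand of each $F_j$ according to whether $|s-t|\le\delta$ or not. Let $F^{\rm near}$ and $F^{\rm far}$ be the suprema of the moduli of the two resulting Wiener integrals over all subintervals of $[0,T]$. By Doob's inequality and the decay of $\phi$, for every $q$ we have $\|F^{\rm near}\|_q\le C\sqrt h$ and $\|F^{\rm far}\|_q=O(h^\infty)$. Let $J_t$ be the number of pieces that meet $[t-\delta,t+\delta]$. By (c), $\|J_t\|_q\le Ch^{-\veps}$ and $\|J\|_q\le C/h$. Since
\[
\Big|\sum_{j\text{ bad}}F_j\Big|\le1_E\,J_t\,F^{\rm near}+(J+1)\,F^{\rm far},
\]
H\"older's inequality and \eqref{eq:rare} give
\begin{equation}\label{eq:bad}
\E\Big[\Big|\sum_{j\text{ bad}}F_j\Big|^p\Big]\le Ch^{p/2-2\veps}\,\p(E)^{1-\veps}+O(h^\infty)\le Ch^{p/2-9\veps}(h/\Delta)^\zeta .
\end{equation}

\emph{Step 4: conclusion.} By \eqref{eq:trivial}, \eqref{eq:good} and \eqref{eq:bad},
\[
\E\big[|\Phi_{h,t}(\xi^*)|^p\big]\le Ch^{p/2-9\veps}\big(1\wedge(h/\Delta)\big)^\zeta,\qquad t\in(0,T).
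\]
As $\zeta\le1$, the integral over $(0,T)$ is at most $Ch^{p/2+\zeta-10\veps}$. By \eqref{eq:trivial}, the other values of $t$ contribute at most $Ch^{p/2+1}$. Finally,
\[
\E^b\big[|\Phi_{h,t}(\xi^*)|^p\big]\le h^{-\veps}\,\E\big[|\Phi_{h,t}(\xi^*)|^p\big]+\big\|L^b1_{\{L^b>h^{-\veps}\}}\big\|_2\,\|\Phi_{h,t}(\xi^*)\|_{2p}^p .
\]
The last term has integral $O(h^\infty)$, by \eqref{eq:trivial} and because $L^b$ has all moments. This proves the statement with $11\veps$ in place of $\veps$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{teo:main}(i) and \ref{teo:ac}(i)]
The case $d\ge4$ was settled in Section \ref{sec:cut}. For $d\le3$ we may assume that $1/2<\alpha<\alpha_d$. Extend a continuous function $f$ on $[0,T]$ by constants to a continuous function on $\R$, and let $f'$ be its distributional derivative. By Plancherel's identity,
\[
\|f\|^2_{W_0^{\alpha,2}}\le C\int_\R|\lambda|^{2\alpha-2}\,|\widehat{f'}(\lambda)|^2d\lambda\le C\sup|f|^2+C\sum_{n\ge1}2^{2n\alpha}\int_\R|\Phi_{2^{-n},t}(f)|^2dt .
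\]
The first term on the right accounts for $|\lambda|\le2$. For $f=\xi^*$ it is $\p^b$-integrable. By Proposition \ref{prop:key}, the $n$-th term of the series has mean at most $C2^{n(2\alpha-1-\zeta+\veps)}$. This is summable for small $\veps$, so the risk is finite.

Similarly, there is a Schwartz function $\phi_0$ such that, as distributions in $t$,
\[
f'=\phi_0*f'+\sum_{n\ge1}2^n\,\Phi_{2^{-n},t}(f),
\]
and $\|\phi_0*f'\|_{L^p(\R)}\le C\sup|f|$. For $f=\xi^*$, the $n$-th term has norm at most $C2^{n(1/2-(\zeta-\veps)/p)}$ in $L^p(\p^b\otimes dt)$. The series thus converges in this space when $1\le p<2\zeta$. Since $2\zeta_1=2$ and $2\zeta_2=5/4$, Theorem \ref{teo:ac}(i) follows.
\end{proof}

\begin{oss}[Gradient fields]
The threshold is the same if $\Theta$ is restricted to gradient fields. Existence is inherited from the larger model. For non-existence, replace $\G$ by the $\sigma$-field of $(X_T,\mu)$, which is now sufficient by It\^o's formula. The proof of Theorem \ref{teo:complete}, applied to the variables $A(V)$ alone, uses only the gradient fields $\lambda+\theta\nabla\psi$. The arguments of Section \ref{sec:cut} use only the measurability of $X_T$ and $\mu$.
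\end{oss}

\begin{oss}[Away from the cut times]
For $d=2,3$, the cut times alone account for the value of $\alpha_d$. This suggests that $\xi^*$ is more regular on the complement of the set of cut times. We have not determined its regularity there.
\end{oss}

\end{document}
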